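# The Price of Delocalization in the Small Ball Method

Claude

*Autonomous unpublished manuscript*

## Summary

The small ball method bounds the error of regression estimators by assuming that each function in a class is comparable to its $L^2$ norm with probability at least $\epsilon$. Many classes satisfy only the delocalized version of this assumption, introduced by Mullink [2023], in which $\epsilon$ shrinks with the radius $r$. The number $\epsilon$ then enters the rate of convergence. We ask which rate this assumption allows, and whether least squares attains it.

Consider convex classes with entropy exponent $\alpha<2$ and $\epsilon\asymp r^\gamma$, under Gaussian noise. We show that the worst-case error of least squares has exact order $N^{-1/(2+\alpha+\gamma+\alpha\gamma/2)}$, where the existing theorem gives $N^{-1/(2+\alpha+2\gamma)}$. No estimator does better if it stays inside the class and is not told the law of the covariates. The minimax rate is nevertheless polynomially faster for every $\gamma>0$, and it equals $N^{-1/(2+\alpha+\gamma)}$ when $\alpha\gamma\le4$. It is attained by tests between convex sets and, on Hilbert balls, by under-regularized ridge regression. The lower bounds already hold for one fixed ellipsoid.

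## 1 Introduction

We begin with notation. For a probability measure $\mu$ and independent points $X_1,\dots,X_N$ with law $\mu$, write $\|f\|=\|f\|_{L^2(\mu)}$, $\langle f,g\rangle_N=\frac1N\sum_if(X_i)g(X_i)$ and $\|f\|_N^2=\langle f,f\rangle_N$. The same notation is used for vectors in $\mathbb R^N$. Let $\mathcal N(\mathcal F,u)$ be the least number of $L^2(\mu)$ balls of radius $u$, with centres in $\mathcal F$, that cover $\mathcal F$. The Gaussian complexity of a class is
$$G_N(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^Ng_ih(X_i),$$
with independent standard Gaussian $g_i$. Replacing the $g_i$ by random signs gives $\mathrm{Rad}_N(\mathcal H)\le\sqrt{\pi/2}\,G_N(\mathcal H)$. Suprema and estimators are assumed to be measurable.

### 1.1 Problem setting

Let $\mathcal F\subset L^2(\mu)$ be convex. We observe independent pairs $(X_i,Y_i)$ with
$$Y_i=f^*(X_i)+\xi_i,\qquad f^*\in\mathcal F .$$
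Unless stated otherwise, the $\xi_i$ are $N(0,\sigma^2)$ and independent of the $X_i$. We call $\mu$ the design. An empirical risk minimizer (ERM) is any minimizer of $\|f-Y\|_N^2$ over $\mathcal F$. The error of an estimator $\hat f$ is $\|\hat f-f^*\|$. We put $\mathcal H=\mathcal F-\mathcal F$ and $\mathcal H_u=\{h\in\mathcal H:\|h\|\le u\}$.

**Assumption 1.1** (complexity exponent $\alpha$). *There is $A\ge1$ such that, for all $u>0$ and $n\ge 1$,*

*(a) $\log\mathcal N(\mathcal F,u)\le A^2u^{-\alpha}$;*

*(b) $G_n(\mathcal H_u)\le Au^{1-\alpha/2}/\sqrt n$.*

We take $0<\alpha<2$ unless stated otherwise. Part (b) is the Gaussian form of the localized bound that Mullink [2023, Section 2.2] uses for such classes. Both parts hold for the unit ball of a reproducing kernel Hilbert space with eigenvalues $O(j^{-2/\alpha})$, by Lemma 5.3.

### 1.2 Delocalization

The class $\mathcal H$ satisfies the *delocalized small ball assumption* (DSBA) with parameters $(\epsilon,\kappa,r)$ if
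$$P\big(|h(X)|\ge\kappa\|h\|\big)\ge\epsilon\qquad\text{for all }h\in\mathcal H\text{ with }\|h\|\ge r .$$
The classical assumption is the case $r=0$. In Mullink's examples of bounded and Lipschitz classes, $\kappa$ is fixed and $\epsilon$ is a power of $r$. Bounded classes have $\epsilon\asymp r^2$. This suggests the following scale of assumptions.

**Assumption 1.2** (delocalization exponent $\gamma>0$). *There are $\kappa,a\in(0,1]$ such that $\mathcal H$ satisfies the DSBA with parameters $(ar^\gamma,\kappa,r)$ for every $r\in(0,1]$.*

The fixed point conditions of Mendelson [2015] and Mullink [2023, Theorem 3.1] then give, for ERM, an error of order at most
$$N^{-1/(\alpha+2\gamma)}\vee(\sigma^2/N)^{1/(2+\alpha+2\gamma)}.\tag{1}$$
For $\gamma=0$ and $\sigma=1$ this is the familiar optimal rate $N^{-1/(2+\alpha)}$. For $\gamma>0$ it raises three questions.

(i) How much of the loss in (1) does ERM actually suffer?

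(ii) How much of it must every estimator suffer?

(iii) If the answers differ, what does an estimator need in order to beat ERM?

### 1.3 Main results

The answers involve three radii:
$$r_Q(N)=N^{-\frac1{\alpha+\gamma+\alpha\gamma/2}},\qquad r_M(N)=\Big(\frac{\sigma^2}N\Big)^{\frac1{2+\alpha+\gamma+\alpha\gamma/2}},\qquad r_T(N)=\Big(\frac{\sigma^2}N\Big)^{\frac1{2+\alpha+\gamma}}.$$
We omit the argument when it is $N$.

**Theorem 1.1** (upper bounds). *Let Assumptions 1.1 and 1.2 hold and let $\eta\in(0,1)$. There are $C$ and $N_0$, depending only on $\eta,\alpha,\gamma,A,a,\kappa$, such that for $N\ge N_0$, $\sigma\in[0,1]$ and every $f^*\in\mathcal F$, each of the following holds with probability at least $1-\eta$.*

1. *Every ERM has error at most $C(r_Q\vee r_M)$.*
2. *An $\mathcal F$-valued estimator, constructed using $\mu$, has error at most $C(r_Q\vee r_T)$.*
3. *If $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space, ridge regression has error at most $C(r_Q\vee r_T)$. Its trade-off parameter depends only on $N$, $\sigma$ and the constants above.*
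4. *An $\mathcal F$-valued estimator, constructed using $\mu$, has error at most $C(N^{-1/(\alpha+2\gamma)}\vee r_T)$. This part holds for every $\alpha>0$, without Assumption 1.1(b), and for any noise with $\mathbb E[\xi|X]=0$ and $\mathbb E[\xi^2|X]\le\sigma^2$.*

For the lower bounds, the covariates lie in $\ell^2$, whose norm we write $|\cdot|$, and
$$\mathcal F=\{f_\theta=\langle\theta,\cdot\rangle:|\theta|\le1\}.$$
An estimator $\hat\theta$ is *equivariant* if replacing each $X_i$ by $OX_i$, for an orthogonal map $O$, replaces $\hat\theta$ by $O\hat\theta$. The ERM of least norm is equivariant.

**Theorem 1.2** (lower bounds). *Let $\alpha,\gamma>0$. There is a family $\mathcal M$ of designs under which this class satisfies Assumptions 1.1(a) and 1.2, and also 1.1(b) if $\alpha<2$. The constants in these assumptions, and $c,N_0>0$ below, depend only on $\alpha$ and $\gamma$. For all $N\ge N_0$ and $\sigma\in[0,1]$ the following hold.*

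1. *For every $\mu\in\mathcal M$ and every estimator, there is $f^*\in\mathcal F$ for which the error is at least $c\,r_T$ with probability at least $0.9$.*
2. *Let $1\le B\le N^{\alpha/4}/20$, and let $\hat\theta$ be an $\ell^2$-valued estimator that does not depend on $\mu$. There are $\mu\in\mathcal M$ and $f^*\in\mathcal F$ such that, with probability at least $0.9$,*
$$|\hat\theta|>B\qquad\text{or}\qquad\|f_{\hat\theta}-f^*\|\ge c\,\big(r_Q(B^2N)\vee r_M(B^2N)\big).$$
*If $\hat\theta$ is equivariant, such an $f^*$ exists for every $\mu\in\mathcal M$.*

With $B=1$, this shows that $r_Q\vee r_M$ is the exact worst-case rate of ERM for all $\alpha<2$, $\gamma>0$ and $\sigma\in[0,1]$. For $\sigma=1$ the rates have the form $N^{-1/s}$, with $s$ as follows.

| | $s$ | $\alpha=1,\ \gamma=2$ |
|---|---|---|
| Bound (1) | $2+\alpha+2\gamma$ | $7$ |
| ERM, and the best $\mathcal F$-valued rule not using $\mu$ | $2+\alpha+\gamma+\alpha\gamma/2$ | $6$ |
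| Minimax, if $\alpha\gamma\le4$ | $2+\alpha+\gamma$ | $5$ |

The condition $\alpha\gamma\le4$ includes every $\gamma\le2$. For $\gamma\le 2$, part 4 of Theorem 1.1 extends the last row to all $\alpha>0$ and to noise of finite variance. If $\alpha\gamma>4$, we only locate the minimax rate between $r_T$ and $r_Q$. Both are polynomially smaller than $r_M$, so ERM is suboptimal for every $\gamma>0$.

### 1.4 Earlier work

The small ball method is due to Koltchinskii and Mendelson [2015] and Mendelson [2015]. Saumard [2018] observed that its constants deteriorate with the dimension for standard dictionaries, which makes the resulting bounds suboptimal. Mendelson [2017] proved one-sided bounds without a uniform small ball assumption, treating a net and the oscillation around it separately. Theorem 2.1 below uses his argument. The new point about that theorem is that its radius cannot be improved.

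Under boundedness or suitable increment conditions, minimax rates are determined by local entropy; see Yang and Barron [1999] and Prasadan and Neykov [2025]. Li and Neykov [2026] continue this line with heavy-tailed observations and contamination. Theorem 1.2 shows that under the DSBA, entropy alone does not determine the rate.

Least squares is known to be suboptimal on some non-Donsker classes (Birgé and Massart [1993]), on some convex sets that change with $N$ (Chatterjee [2014]), and under heavy-tailed noise (Han and Wellner [2019]). The closest result is that of Ma et al. [2023]. Under covariate shift, they show that constrained least squares on a Hilbert ball is suboptimal while tuned ridge regression is nearly optimal. Our ridge computation follows theirs. Here the training and test laws coincide, we identify the exact rate of least squares, and the obstruction applies to every $\mathcal F$-valued rule that does not know $\mu$.

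Estimation by tests between cells goes back to Le Cam [1973] and Birgé [1983]. For affine tests between convex sets see Goldenshluger et al. [2015], and for median-of-means tournaments see Lugosi and Mendelson [2020].

### 1.5 Overview

Section 2 proves a one-sided bound and constructs the family $\mathcal M$. Section 3 states finite-sample results for three estimators and then gives the proofs, including those of Theorems 1.1 and 1.2. Standard tools are collected in the Appendix.

## 2 The small ball method at two scales

### 2.1 A one-sided bound

Under the DSBA, a function of norm $r$ is only guaranteed to appear in the sample with size
$$\delta=\kappa\sqrt\epsilon\,r .$$
The complexity of the class should therefore be measured at scale $\delta$.

**Theorem 2.1.** *Let $\mathcal F$ be convex, let $\mathcal H$ satisfy the DSBA with parameters $(\epsilon,\kappa,r)$, and put $u=\delta/32$. Suppose that*
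$$\log\mathcal N(\mathcal F,u)\le\epsilon N/40,\qquad\mathrm{Rad}_N(\mathcal H_u)\le\kappa\epsilon r/4096.$$
*Then the event*
$$\mathcal A=\Big\{\|h\|_N\ge\frac{\delta}{3r}\|h\|\ \text{ for all }h\in\mathcal H\text{ with }\|h\|\ge r\Big\}$$
*has probability at least $1-2e^{-\epsilon N/100}$.*

Since $\kappa\epsilon r=\delta\sqrt\epsilon$, under Assumption 1.1 both conditions follow from
$$N\ge C_0A^2\,\delta^{-\alpha}/\epsilon,\tag{2}$$
where $C_0$ is an absolute constant. Under Assumption 1.2 this reads $r\gtrsim r_Q$. The order is optimal. Indeed, Theorem 1.2(2) with $\sigma=0$ and $B=1$ produces a function $\hat f-f^*\in\mathcal H$ of norm at least $c\,r_Q$ that vanishes on the sample.

*Proof.* Put $t=\kappa r$ and $[h]=\min\{|h|,t\}$, so that $[h+h']\le[h]+[h']$. The DSBA gives
$$\|[h]\|\ge t\sqrt\epsilon=\delta\qquad\text{for }h\in\mathcal H\text{ with }\|h\|=r.\tag{3}$$
Fix a minimal $u$-net of $\mathcal F$. Let $\mathcal D$ be the set of differences $h_0$ of two net points that satisfy $\|[h_0]\|\ge15\delta/16$. Then $|\mathcal D|\le e^{\epsilon N/20}$.

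(i) *The net.* For $h_0\in\mathcal D$, the sum $\sum_i[h_0]^2(X_i)/t^2$ has independent terms in $[0,1]$ and mean at least $(15/16)^2\epsilon N$. By Lemma 5.1(i), it falls below half its mean with probability at most $e^{-\epsilon N/10}$. Hence, with probability at least $1-e^{-\epsilon N/20}$,
$$\|[h_0]\|_N\ge0.65\,\delta\qquad\text{for all }h_0\in\mathcal D .$$

(ii) *The oscillation.* Let $S=\sup_{v\in\mathcal H_u}\sum_i[v]^2(X_i)/t^2$. The function $x\mapsto\min\{x^2,t^2\}/t^2$ is $(2/t)$-Lipschitz. By Lemma 5.2,
$$\mathbb ES\le\frac{Nu^2}{t^2}+\frac{4N}t\mathrm{Rad}_N(\mathcal H_u)\le\frac{\epsilon N}{512}.$$
By Lemma 5.1(ii), $S\le\epsilon N/256+\epsilon N/100\le\epsilon N/64$ with probability at least $1-e^{-\epsilon N/100}$. On this event $\|[v]\|_N\le\delta/8$ for all $v\in\mathcal H_u$.

Now let $h\in\mathcal H$ have norm $r$. Write $h=h_0+v-v'$, where $h_0$ is a difference of net points and $v,v'\in\mathcal H_u$. By (3), $\|[h_0]\|\ge\delta-2u$, so $h_0\in\mathcal D$. On the two events above,
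$$\|h\|_N\ge\|[h]\|_N\ge0.65\,\delta-\delta/4\ge\delta/3 .$$
Larger norms follow by scaling, because $\mathcal H$ is convex and contains $0$. □

Only (3) was used. If $|h|\le b$ on $\mathcal H$ and $r\le b$, then (3) holds with $\kappa=b/r$, $\epsilon=r^2/b^2$ and $\delta=r$. The argument for Theorem 3.1 below then returns the classical rate $N^{-1/(2+\alpha)}$. So boundedness says more than the DSBA it implies, and an extremal example must be unbounded.

### 2.2 An extremal example

Let $s=(2+\alpha)(2+\gamma)/2=2+\alpha+\gamma+\alpha\gamma/2$. For $k\ge1$ define
$$r_k=2^{-k},\quad p_k=r_k^\gamma,\quad\delta_k=r_k\sqrt{p_k},\quad q_k=r_k^{s+1},\quad m_k=\lceil\delta_k^{-\alpha}\rceil,\quad d_k=\lceil r_k^{-\alpha}\rceil .$$
Write $\ell^2=\bigoplus_kE_k$ with $\dim E_k=m_k$, and choose subspaces $V_k\subset E_k$ of dimension $d_k$.

Take $U$ uniform on $(0,1)$, Bernoulli variables $I_k$ with means $q_k$, and standard Gaussian vectors $Z_k$ in $E_k$ and $Z_k'$ in $V_k$, all independent. Set
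$$X=\sum_{k\ge1}r_k\Big(\mathbf 1\{U\le p_k\}Z_k+q_k^{-1/2}I_kZ_k'\Big).$$
Almost surely the sum is finite. The family $\mathcal M$ consists of the laws of $X$ for all choices of $(V_k)$.

If $\theta_k$ is the component of $\theta$ in $E_k$ and $P_{V_k}$ is the orthogonal projection, then
$$\|f_\theta\|^2=\sum_k\big(\delta_k^2|\theta_k|^2+r_k^2|P_{V_k}\theta_k|^2\big).\tag{4}$$
Errors in $V_k$ are thus much more expensive than other errors in $E_k$. A sample in which $I_k$ is always zero does not reveal which subspace is the expensive one.

**Lemma 2.1.** *Every $\mu\in\mathcal M$ satisfies Assumption 1.2 with $\kappa=1/4$ and $a=8^{-\gamma}/2$. It satisfies Assumption 1.1(a), and 1.1(b) if $\alpha<2$, with $A$ depending only on $\alpha$ and $\gamma$.*

*Proof.* Let $|\theta|\le2$, $h=f_\theta$ and $\|h\|\ge r$, where $r\le1$. Choose $K$ with $r/8<r_K\le r/4$. By (4),
$$\|h\|^2\le2\sum_{k\le K}r_k^2|\theta_k|^2+8r_K^2,$$
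so $\sum_{k\le K}r_k^2|\theta_k|^2\ge\|h\|^2/4$. Given $U$ and $(I_k)$, the variable $h(X)$ is a centred Gaussian. On $\{U\le p_K\}$ its standard deviation is at least $\|h\|/2$. Therefore
$$P\big(|h(X)|\ge\|h\|/4\big)\ge p_K/2\ge(r/8)^\gamma/2.$$

The number of eigenvalues of the quadratic form (4) that exceed $u^2$ is at most
$$\sum_{k:\,\delta_k>u}m_k+\sum_{k:\,\sqrt2r_k>u}d_k\le Cu^{-\alpha}.$$
The eigenvalues are therefore $O(j^{-2/\alpha})$, and Lemma 5.3 applies. □

## 3 Applications

In Sections 3.1–3.3, $\mathcal F$ is convex, $\mathcal H$ satisfies the DSBA for a single triple $(\epsilon,\kappa,r)$, and $\delta=\kappa\sqrt\epsilon\,r$. The proofs are in Section 3.4.

### 3.1 Setting i: Empirical risk minimization

**Theorem 3.1.** *Under Assumption 1.1 and condition (2), every ERM has error at most $r$, except on an event of probability at most*
$$2e^{-\epsilon N/100}+27A\sqrt{\frac{\sigma^2\delta^{-\alpha}}{N\delta^2}} .$$

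The noise thus costs $\sigma^2\delta^{-\alpha}/\delta^2$ observations. This is what it takes to estimate the whole function to accuracy $\delta$ on the sample, although only accuracy $r$ in $L^2(\mu)$ is wanted.

### 3.2 Setting ii: Tests between convex cells

Let $f_1,\dots,f_M$ be a minimal $r$-net of $\mathcal F$, and let $\mathcal C_j=\{f\in\mathcal F:\|f-f_j\|\le r\}$. These cells are convex. Call a pair $\{j,k\}$ *far* if $\|f_j-f_k\|\ge3r$. For every far pair we run a test that declares one of the two indices the winner. The *cell estimator* is any $f_j$ that wins all of its tests, or $f_1$ if there is none.

**Theorem 3.2.** *The tests can be chosen so that the cell estimator has error at most $4r$, with either of the following guarantees.*

1. *For Gaussian noise, the failure probability is at most $P(\mathcal A^c)+Me^{-N\delta^2/(72\sigma^2)}$.*
2. *Suppose only that $\mathbb E[\xi|X]=0$ and $\mathbb E[\xi^2|X]\le\sigma^2$. Put $n_1=(\kappa\epsilon)^{-2}+\sigma^2/\delta^2$. If $N\ge Cn_1\log(2M)$, the failure probability is at most $e^{-cN/n_1}$. Here $c$ and $C$ are absolute constants.*

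The noise now costs $\sigma^2r^{-\alpha}/\delta^2$ observations. One hyperplane separates two convex cells, so the entropy inside the cells drops out of this term.

### 3.3 Setting iii: Under-regularized ridge regression

**Theorem 3.3.** *Let $\mathcal F$ be the unit ball of a separable reproducing kernel Hilbert space with norm $\Psi$, and let Assumption 1.1 hold. Let $\hat f$ minimize $\|f-Y\|_N^2+\delta^2\Psi(f)^2$ over the whole space. On $\mathcal A$,*
$$\mathbb E\big[\|\hat f-f^*\|^2\,\big|\,X_1,\dots,X_N\big]\le9r^2\Big(1+C_\alpha A^2\frac{\sigma^2r^{-\alpha}}{N\delta^2}\Big).$$

Such an estimator has to leave $\mathcal F$. Take $\sigma=1$ and any $\mu\in\mathcal M$, and apply Theorem 1.2(2) with $B$ a small multiple of
$$N^{\alpha\gamma/(4(2+\alpha+\gamma))}.$$
It follows that an equivariant estimator can attain the rate $r_T$ uniformly over $\mathcal F$ only if, for some $f^*$, its norm reaches this order, although $\Psi(f^*)\le1$. This covers penalized least squares with any rotation invariant rule for the trade-off parameter. Under-regularization by a polynomial amount is therefore necessary.

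### 3.4 Proof of the previous results

#### 3.4.1 Upper bounds

*Proof of Theorem 3.1.* Let $\hat h=\hat f-f^*$. Comparing empirical risks gives $\|\hat h\|_N^2\le2\langle\xi,\hat h\rangle_N$. Suppose that $\mathcal A$ holds and $\|\hat h\|>r$. Then $\|\hat h\|_N\ge\delta/3$. Scaling $\hat h$ down to empirical norm $\delta/3$, which is allowed by convexity, shows that
$$W:=\sup\big\{\langle\xi,h\rangle_N:h\in\mathcal F-f^*,\ \|h\|_N\le\delta/3\big\}\ge\delta^2/18 .$$

To bound $\mathbb EW$, take a minimal $\delta$-net $(f_j)$ of $\mathcal F$ and condition on the $X_i$. Let $W_j$ be the same supremum restricted to those $h=f-f^*$ with $\|f-f_j\|\le\delta$, discarding empty sets. The variable $\langle\xi,f_j-f^*\rangle_N$ is centred, so
$$\mathbb E_\xi W_j\le\mathbb E_\xi\sup_{v\in\mathcal H_\delta}\langle\xi,v\rangle_N .$$
Write $\xi=\sigma g$ with $g$ standard Gaussian. Each $W_j$ is Lipschitz in $g$ with constant $\sigma\delta/(3\sqrt N)$. Lemma 5.1(iii) and integration over the $X_i$ give
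$$\mathbb EW\le\sigma G_N(\mathcal H_\delta)+\frac{\sigma\delta}3\sqrt{\frac{2\log\mathcal N(\mathcal F,\delta)}N}\le\frac{3\sigma A\delta^{1-\alpha/2}}{2\sqrt N}.$$
Since $W\ge0$, Markov's inequality and Theorem 2.1 finish the proof. □

*Proof of Theorem 3.2.* Fix $j$ with $f^*\in\mathcal C_j$. If $j$ wins all its tests, then any other index that does so is not far from $j$, and the error is at most $4r$. It suffices to construct, for each far pair $\{j,k\}$, a test that rarely errs when $f^*\in\mathcal C_j\cup\mathcal C_k$. We then take a union bound over at most $M$ tests.

Put $D=\|f_j-f_k\|$ and $\mathcal K=\mathcal C_j-\mathcal C_k$. This is a convex subset of $\mathcal H$, and every $h\in\mathcal K$ has $\|h\|\ge D-2r\ge D/3\ge r$.

1\. Work on $\mathcal A$; off $\mathcal A$ the test is arbitrary. Let $z$ be the point of least norm in the closure of $\{(h(X_i))_i:h\in\mathcal K\}$, and put $w=z/\|z\|_N$. By convexity, $\langle w,h\rangle_N\ge\|z\|_N\ge\delta/3$ on $\mathcal K$. So there is $b$ with $\langle w,f\rangle_N\ge b+\delta/6$ on $\mathcal C_j$ and $\langle w,f\rangle_N\le b-\delta/6$ on $\mathcal C_k$.

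Declare $j$ the winner if $\langle w,Y\rangle_N>b$, and $k$ otherwise. Given the $X_i$, the variable $\langle w,\xi\rangle_N$ is $N(0,\sigma^2/N)$. The test therefore errs with probability at most $e^{-N\delta^2/(72\sigma^2)}$.

2\. The set $\Phi=\{\varphi\in L^2(\mu):|\varphi|\le1,\ \mathbb E\varphi^2\le\epsilon\}$ is convex and weakly compact. For $h\in\mathcal K$, let $p_h=P(|h(X)|\ge\kappa\|h\|)\ge\epsilon$. The function
$$\varphi_h=\frac\epsilon{p_h}\,\mathrm{sign}(h)\,\mathbf 1\{|h|\ge\kappa\|h\|\}$$
lies in $\Phi$ and satisfies $\mathbb E\varphi_hh\ge\kappa\epsilon D/3$. By Lemma 5.4(i), a single $\varphi\in\Phi$ satisfies $\mathbb E\varphi h\ge\kappa\epsilon D/3$ for all $h\in\mathcal K$.

Put $T=\varphi(X)(Y-f_j(X))$ and $\Delta=\kappa\epsilon D/6$. There is $b$ such that $\mathbb ET\ge b+\Delta$ whenever $f^*\in\mathcal C_j$, and $\mathbb ET\le b-\Delta$ whenever $f^*\in\mathcal C_k$. In both cases
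$$\mathrm{Var}\,T\le(D+r)^2+\sigma^2\epsilon\le2D^2+\sigma^2\epsilon\le72n_1\Delta^2 .$$
Split the sample into $J=\lfloor N/l\rfloor$ blocks of size $l=\lceil576n_1\rceil$. Each block votes according to whether its average of $T$ exceeds $b$, and the majority decides. By Chebyshev's inequality, a vote is wrong with probability at most $1/8$. By Hoeffding's inequality, at least half the votes are wrong with probability at most $e^{-J/4}$.

Finally, Markov's inequality gives $\epsilon\le p_h\le\kappa^{-2}$, so $n_1\ge1$. Hence $J\ge N/(1154n_1)$ once $N\ge577n_1$, and the union bound gives the claim. □

*Proof of Theorem 3.3.* Let $\Sigma$ and $\hat\Sigma$ be the operators on the Hilbert space whose quadratic forms are $\|f\|^2$ and $\|f\|_N^2$. On $\mathcal A$, every $f$ with $\Psi(f)=1$ satisfies $\|f\|<r$ or $\|f\|\le3r\|f\|_N/\delta$. With $L=9r^2/\delta^2$ this gives
$$\Sigma+r^2I\preceq L(\hat\Sigma+\delta^2I).\tag{5}$$

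Put $R=(\hat\Sigma+\delta^2I)^{-1}$. Given the $X_i$, the vector $\hat f-f^*$ has mean $-\delta^2Rf^*$ and covariance $\frac{\sigma^2}NR\hat\Sigma R\preceq\frac{\sigma^2}NR$. By (5), the squared $L^2(\mu)$ norm of the mean is at most
$$L\delta^4\langle f^*,Rf^*\rangle_\Psi\le L\delta^2=9r^2.$$
Inverting (5) gives $R\preceq L(\Sigma+r^2I)^{-1}$. The variance is therefore at most
$$\frac{L\sigma^2}N\operatorname{tr}\big(\Sigma(\Sigma+r^2I)^{-1}\big)\le\frac{L\sigma^2}N\sum_j\min\{1,\lambda_j/r^2\},$$
where the $\lambda_j$ are the eigenvalues of $\Sigma$.

If $m$ eigenvalues exceed $4u^2$, comparing volumes gives $\mathcal N(\mathcal F,u)\ge2^m$, so $m\le A^2u^{-\alpha}/\log2$. The last sum equals $\int_0^1\#\{j:\lambda_j>xr^2\}\,dx$, which is at most $C_\alpha A^2r^{-\alpha}$ because $\alpha<2$. □

*Proof of Theorem 1.1.* In each part, let $r$ be $C_1$ times the asserted rate, and take $N_0$ so large that $r\le1$. With $\epsilon=ar^\gamma$ we have $\delta=\kappa\sqrt a\,r^{1+\gamma/2}\le1$. Up to constants depending on $a,\kappa,\alpha$,
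$$N\epsilon\delta^\alpha\asymp(r/r_Q)^{\alpha+\gamma+\alpha\gamma/2},\qquad \frac{N\delta^{2+\alpha}}{\sigma^2}\asymp(r/r_M)^{2+\alpha+\gamma+\alpha\gamma/2},$$
$$\frac{N\delta^2r^\alpha}{\sigma^2}\asymp(r/r_T)^{2+\alpha+\gamma},\qquad N\kappa^2\epsilon^2r^\alpha\asymp Nr^{\alpha+2\gamma}.$$
If $C_1$ is large, the first relation gives (2) and makes $\epsilon N$ large in parts 1–3. Part 1 follows from the second relation and Theorem 3.1. Parts 2 and 3 follow from the third, with Theorem 3.2(1) and with Theorem 3.3 and Markov's inequality. Part 4 follows from the last two and Theorem 3.2(2). □

#### 3.4.2 Lower bounds

We use the designs of Section 2.2. Fix $k$, and let the *reduced design* be the law of $X$ with $I_k$ replaced by $0$. It does not depend on $V_k$. For any regression function, the true and reduced samples can be coupled so that they agree with probability at least $1-Nq_k$.

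**Lemma 3.1.** *Let $E\subset E_k$ be a subspace of dimension $m\ge1$, and let $\theta^*$ be uniform on its unit sphere. Draw the sample from the reduced design, with $f^*=f_{\theta^*}$. Every estimator with $|\hat\theta|\le B$ satisfies*
$$\mathbb E\langle\hat\theta,\theta^*\rangle^2\le\frac{2B^2}m\Big(1+N\min\{p_k,\delta_k^2/\sigma^2\}\Big).$$

*Proof.* We prove the bound for each term of the minimum.

(i) Let $P$ be the orthogonal projection onto the span of the components of the $X_i$ in $E$. Its rank $\nu$ is at most $\#\{i:U_i\le p_k\}$, so $\mathbb E\nu\le Np_k$. The sample is a function of the $X_i$, the noise and $P\theta^*$. Given these, $\theta^*-P\theta^*$ is uniform on a centred sphere in a subspace of dimension $m-\nu$. The conditional second moment of $\langle\hat\theta,\theta^*\rangle$ is therefore at most
$$B^2|P\theta^*|^2+B^2\frac{|\theta^*-P\theta^*|^2}{m-\nu},$$
where the last term is absent if $\nu=m$. Given the $X_i$, the mean of $|P\theta^*|^2$ is $\nu/m$. Hence $\mathbb E\langle\hat\theta,\theta^*\rangle^2\le B^2(Np_k+1)/m$.

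(ii) Let $\sigma>0$. Let $\mathbb P$ be the joint law of $\theta^*$ and the sample. Let $\mathbb Q$ be the law under which the sample is instead generated with $f^*=0$, independently of $\theta^*$. Under the reduced design, $\mathbb E\langle\theta^*,X\rangle^2=\delta_k^2$, so $\mathrm{KL}(\mathbb P\|\mathbb Q)=N\delta_k^2/(2\sigma^2)$.

For a fixed $z$ with $|z|\le1$, the even moments of $\sqrt m\langle z,\theta^*\rangle$ are at most those of a standard Gaussian $g$. To see this, write a standard Gaussian vector in $E$ as $\chi\theta^*$ with $\chi$ independent of $\theta^*$, and use $\mathbb E\chi^{2j}\ge m^j$. It follows that
$$\mathbb E_{\mathbb Q}\exp\Big(\frac{m\langle\hat\theta,\theta^*\rangle^2}{4B^2}\Big)\le\mathbb Ee^{g^2/4}=\sqrt2 .$$
Lemma 5.4(ii) now gives
$$\mathbb E_{\mathbb P}\langle\hat\theta,\theta^*\rangle^2\le\frac{2B^2}m\Big(\frac{N\delta_k^2}{\sigma^2}+\log2\Big).\qquad\square$$

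*Proof of Theorem 1.2.* The assumptions hold by Lemma 2.1. Both parts rest on the same observation. Suppose that
$$m\ge400B^2\max\big\{1,\,N\min\{p_k,\delta_k^2/\sigma^2\}\big\}\qquad\text{and}\qquad r_k\le N^{-1/s}.\tag{6}$$
By Lemma 3.1 and Markov's inequality, $\langle\hat\theta,\theta^*\rangle\ge1/2$ has probability at most $0.04$ under the reduced design. Also $Nq_k\le N^{-1/s}\le0.05$ for $N\ge N_0$. So under the true design, $\langle\hat\theta,\theta^*\rangle<1/2$ with probability at least $0.9$, averaged over $\theta^*$. If $\theta^*\in V_k$, then on this event (4) gives
$$\|f_{\hat\theta}-f_{\theta^*}\|\ge r_k\,|\langle\hat\theta-\theta^*,\theta^*\rangle|\ge r_k/2.\tag{7}$$

*Part 1.* We may assume $\sigma>0$. The class $\mathcal F$ is convex and compact in $L^2(\mu)$, and projecting an estimator onto it does not increase the error. So we may assume that the estimator is $f_{\hat\theta}$ with $|\hat\theta|\le1$.

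Let $k$ be the least index with $r_k\le r_T(400N)$, and take $E=V_k$ and $B=1$. Then
$$d_k\ge r_k^{-\alpha}\ge400N\delta_k^2/\sigma^2.$$
Since $\sigma\le1$, we also have $r_k\le N^{-1/s}$, and hence $d_k\ge400$ for $N\ge N_0$. Thus (6) holds. Some fixed $\theta^*$ therefore satisfies (7) with probability at least $0.9$, and $r_k\ge r_T(400N)/2$.

*Part 2.* Replace $\hat\theta$ by $0$ whenever $|\hat\theta|>B$. This preserves equivariance, and it suffices to bound the error of the modified estimator.

Put $n=400B^2N$, and let $k$ be the least index with $r_k\le r_Q(n)\vee r_M(n)$. There are two cases.

- If $r_k\le r_Q(n)$, then $p_k\delta_k^\alpha\le1/n$, so $m_k\ge np_k$.
- If $r_k\le r_M(n)$, then $\delta_k^{2+\alpha}=r_k^s\le\sigma^2/n$, so $m_k\ge n\delta_k^2/\sigma^2$.

In both cases $r_k\le n^{-1/s}$. Hence $m_k\ge n^{\alpha/(2+\alpha)}\ge400B^2$, where the last inequality is equivalent to $B\le N^{\alpha/4}/20$. Thus (6) holds with $E=E_k$.

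Start from any design in $\mathcal M$ and a unit vector $e\in V_k$. Let $O$ be a uniformly random orthogonal map of $E_k$, extended by the identity on the other blocks. Replace $V_k$ by $OV_k$ and set $\theta^*=Oe$. Then $\theta^*$ is uniform on the sphere of $E_k$ and lies in the new expensive subspace. Neither the reduced design nor the estimator depends on $O$, so the observation applies. For some fixed $O$, (7) holds with probability at least $0.9$. Moreover,
$$r_k\ge\tfrac12\big(r_Q(n)\vee r_M(n)\big)\ge 2c\,\big(r_Q(B^2N)\vee r_M(B^2N)\big).$$

Finally, the sample for a given $O$ has the law of $(OX_i,Y_i)_i$, where $(X_i,Y_i)_i$ is the sample for the identity map. If $\hat\theta$ is equivariant, the law of $\langle\hat\theta,\theta^*\rangle$ is therefore the same for all $O$. The bound then holds for the design we started from. □

## 4 Discussion and conclusion

Under the DSBA, a difference of size $r$ in $L^2(\mu)$ may appear in the data with size only $\delta=\kappa\sqrt\epsilon\,r$. In the worst case, every estimator pays for this weaker signal. Least squares also pays for the entropy at scale $\delta$, where the entropy at scale $r$ would suffice for the noise term. Under the classical small ball assumption the two scales are comparable, so the difference does not affect the rate.

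The second payment is unavoidable for $\mathcal F$-valued rules that do not know the design. It can be avoided by knowing the design or, on Hilbert balls, by leaving the class. All of these are worst-case statements over the classes that satisfy the assumptions. Particular classes, such as bounded ones, can be easier.

Two questions remain open. First, we have not determined the minimax rate with known design when $r_Q\gg r_T$. This happens when the noise is very small, or when $\sigma=1$ and $\alpha\gamma>4$. Second, we do not know whether a general convex class admits an estimator that attains $r_Q\vee r_T$ without knowing $\mu$.

## 5 Appendix

### 5.1 Concentration, symmetrization and contraction

**Lemma 5.1** (Boucheron et al. [2013]).

*(i) If $S$ is a sum of independent $[0,1]$-valued variables, then $P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$.*

*(ii) If $S=\sup_f\sum_if(X_i)$ over a class of $[0,1]$-valued functions, then $P(S\ge2\mathbb ES+x)\le e^{-x}$ for $x>0$.*

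*(iii) If $W_1,\dots,W_M$ are $L$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_jW_j\le\max_j\mathbb EW_j+L\sqrt{2\log M}$.*

Part (i) is Chernoff's bound. In (ii), $S$ is self-bounding, so their Theorem 6.12 gives $\log\mathbb Ee^S\le(e-1)\mathbb ES$. Part (iii) combines Gaussian concentration with the sub-Gaussian maximal inequality.

**Lemma 5.2** (symmetrization and contraction; Ledoux and Talagrand [1991]). *If $\phi$ is $L$-Lipschitz and $\phi(0)=0$, then*
$$\mathbb E\sup_{h\in\mathcal G}\frac1N\sum_i\phi(h(X_i))\le\sup_{h\in\mathcal G}\mathbb E\phi(h(X))+2L\,\mathrm{Rad}_N(\mathcal G).$$

### 5.2 Ellipsoids

**Lemma 5.3.** *Let $\mathcal F=\{\langle\theta,\cdot\rangle:|\theta|\le1\}$, and suppose that the second moment operator $\Sigma$ of $X$ has an orthonormal eigenbasis with eigenvalues $\lambda_j\le Cj^{-2/\alpha}$. Then Assumption 1.1(a) holds, and so does 1.1(b) if $\alpha<2$, with $A$ depending only on $C$ and $\alpha$.*

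*Proof.* Both facts are classical. In $L^2(\mu)$, the class is an ellipsoid with semi-axes $\sqrt{\lambda_j}$, and one ball covers it if $u\ge\sqrt{\lambda_1}$. For smaller $u$, group the axes into dyadic blocks. Block $l$ has dimension $2^l$ and radius $O(2^{-l/\alpha})$.

Choose $L$ with $2^L\asymp u^{-\alpha}$ such that the blocks $l>L$ together have radius at most $u/2$. Cover each block $l\le L$ to accuracy $u2^{l-L-2}$. The volume bound gives a $u$-cover whose cardinality has logarithm $O\big(\sum_{l\le L}2^l(L-l+1)\big)=O(2^L)$. Projecting its centres onto $\mathcal F$ proves (a).

If $f_\theta\in\mathcal H_u$ with $|\theta|\le2$, then $\langle\theta,(I+\Sigma/u^2)\theta\rangle\le5$. By the Cauchy–Schwarz inequality,
$$G_n(\mathcal H_u)^2\le\frac5n\operatorname{tr}\big(\Sigma(I+\Sigma/u^2)^{-1}\big)\le\frac5n\sum_j\min\{\lambda_j,u^2\}.$$
For $\alpha<2$ this is $O(u^{2-\alpha}/n)$, which proves (b). □

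### 5.3 Duality

**Lemma 5.4.**

*(i) (Sion [1958]) If $\Phi$ and $\mathcal K$ are nonempty convex subsets of a Hilbert space and $\Phi$ is weakly compact, then $\max_{\varphi\in\Phi}\inf_{h\in\mathcal K}\langle\varphi,h\rangle=\inf_{h\in\mathcal K}\max_{\varphi\in\Phi}\langle\varphi,h\rangle$.*

*(ii) (Donsker–Varadhan inequality; see Boucheron et al. [2013]) For probability measures $\mathbb P,\mathbb Q$ and bounded $T$, $\mathbb E_{\mathbb P}T\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^T$.*
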